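# A SHORT PROOF OF THE ORACLE PROPERTY FOR UNIFIED VARIABLE SELECTION IN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tang, Wang, Zhu, and Song (2012) introduced a two-step adaptive LASSO procedure that classifies regression coefficients as varying, constant, or zero. We give a single short proof of their two main theorems, covering least squares, quantile regression, and every round of the iteration. Selection consistency, the optimal rate, and equivalence with the oracle estimator all come from one deterministic lemma. We keep the original smoothness, error, and tuning conditions, and make explicit three requirements that the original statement omits: a sufficient spline degree, a design that is nonsingular given the index variable, and a suitable basis in the penalty. For nondegenerate errors, we obtain the normal limit of the constant coefficients with an explicit bias term. The bias is negligible under smoothness conditions on the design and, in quantile regression, on the error density. Examples show that the original statement is false without such additions.

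*Key words and phrases:* Adaptive LASSO, B-spline, convexity, exact penalty, oracle property, quantile regression.

## 1. Introduction

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent copies of an observation from the varying coefficient model

$$Y_i=X_i^T\alpha(U_i)+e_i. \tag{1.1}$$

Here $U_i\in[0,1]$, $X_i=(X_i^{(0)},\dots,X_i^{(p)})^T$ with $X_i^{(0)}=1$ and $p$ fixed, and $\alpha=(\alpha_0,\dots,\alpha_p)^T$ is unknown. Tang, Wang, Zhu, and Song (2012), henceforth TWZS, combined splines with the adaptive LASSO of Zou (2006) to decide whether each $\alpha_k$ is varying, constant, or zero. Their Theorems 1 and 2 concern least squares and quantile regression, respectively. Each asserts consistent selection, the optimal rate for the varying coefficients, and asymptotic normality of the constant ones.

The proof in TWZS starts from six lemmas, five of them stated without proof. It also draws on the rate theory of He and Shi (1994), the uniform approximations of Wei and He (2006), and lemmas of Wang, Zhu, and Zhou (2009). It is written for the first round of the quantile procedure, and the least squares case is sketched. We know of no other proof of these theorems.

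The closest related results concern other penalties. For least squares in high dimensions, Lian (2010) obtained analogous conclusions through Karush–Kuhn–Tucker conditions and profiling. Honda, Ing, and Wu (2019) proved selection consistency for a weighted group LASSO in high-dimensional quantile regression. For unpenalized series estimators, Chao, Volgushev, and Cheng (2017) and Belloni et al. (2019) derived Bahadur representations from empirical process inequalities, assuming a differentiable error density.

Our proof rests on the following description of the objective functions, valid near the truth after rescaling.

- The loss is a smooth strongly convex function plus a remainder whose Lipschitz constant tends to zero.
- The penalties on effects that are present also have Lipschitz constants tending to zero.
- The penalties on effects that are absent are steeper than the loss.

One deterministic lemma turns this description into a rate, exact sparsity, and an approximate estimating equation. It applies to the pilot estimator, to both steps of every round, and to the oracle estimator. No separate rate theorem, Karush–Kuhn–Tucker analysis, profiling, or imported Bahadur representation is needed. Beyond textbook properties of B-splines, we use only the inequalities of Chebyshev and Bernstein and Lyapunov's central limit theorem.

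The individual devices are classical. Localization by convexity follows Hjort and Pollard (1993), and the splitting of the quantile loss is that of Knight (1998). The grid argument in Lemma A.2 goes back to Bahadur (1966); see Welsh (1989) and He and Shao (2000) for growing dimension. Sparsity comes from the exact penalty principle (Clarke (1983)), a form of which underlies Fan and Li (2001). The decay of inverses of band matrices is due to Demko (1977), and the product bound on the bias follows Donald and Newey (1994). Our contribution is the reduction of both theorems to one lemma, together with the correction of their hypotheses.

Section 2 recalls the procedure. Section 3 states the theorems and lists every departure from the original assumptions. Section 4 gives the counterexamples. The Appendix contains the proofs.

## 2. The Variable Selection Method

### 2.1. The spline space

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_t$ for the norm of $L_t[0,1]$, and $a_n\sim b_n$ for quantities of the same order. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

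Let $\mathcal F_n$ be the space of splines of degree $\hbar$ with $k_n$ equally spaced interior knots. It has dimension $q=k_n+\hbar+1$ and normalized B-spline basis $\mathbf B=(B_1,\dots,B_q)^T$. Let $\mathcal H_r$ be the Hölder class of order $r$ on $[0,1]$. We use the following facts (Schumaker (1981, Chaps. 4 and 6), DeVore and Lorentz (1993, Chap. 5)).

- **(S1)** $B_j\ge0$, $\sum_jB_j=1$, $\int B_j\le C/q$, and $B_jB_l=0$ if $|j-l|>\hbar$.
- **(S2)** $c|x|^2\le q\|\mathbf B^Tx\|_2^2\le C|x|^2$ for all $x\in\mathbb R^q$.
- **(S3)** If $0<r\le\hbar+1$, each function in $\mathcal H_r$ is at uniform distance $O(q^{-r})$ from $\mathcal F_n$.

The penalty is defined through a second basis $(1,\bar{\boldsymbol\pi}^T)^T$ of $\mathcal F_n$. For $a=\gamma_1+\bar{\boldsymbol\pi}^T\gamma_*$ with $\gamma_*=(\gamma_2,\dots,\gamma_q)^T$, put $N(a)=\sum_{j\ge2}|\gamma_j|$. This seminorm vanishes exactly on the constants.

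### 2.2. The two-step procedure

For least squares, let $g(t)=t^2/2$ and $\psi(t)=t$. The factor $1/2$ only rescales the tuning parameters. For quantile regression at level $\tau\in(0,1)$, let $\psi(t)=\tau-I(t<0)$ and $g(t)=t\psi(t)$. The loss of $a=(a_0,\dots,a_p)^T\in\mathcal F_n^{p+1}$ is

$$L(a)=\sum_{i=1}^n g\{Y_i-X_i^Ta(U_i)\}.$$

A model is a partition of $\{1,\dots,p\}$ into sets $\mathcal V$, $\mathcal C$, and $\mathcal Z$, on which $a_k$ is unrestricted, constant, and zero, respectively. Initially $\mathcal V=\{1,\dots,p\}$. Each minimization below is over the current model.

*Step* 1. Compute a minimizer $\tilde a$ of $L$, called the pilot, and then a minimizer $\check a$ of

$$L(a)+n\lambda_{1,n}\sum_{k\in\mathcal V}\frac{N(a_k)}{N(\tilde a_k)}. \tag{2.1}$$

Transfer to $\mathcal C$ each $k\in\mathcal V$ for which $\check a_k$ is constant.

*Step* 2. Compute a minimizer $\hat\alpha$ of

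$$L(a)+n\lambda_{2,n}\sum_{k\in\mathcal C}\frac{|a_k|}{|\check a_k|}. \tag{2.2}$$

Transfer to $\mathcal Z$ each $k\in\mathcal C$ for which $\hat\alpha_k=0$.

*Step* 3. Return to Step 1 with the updated model.

We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Ties may be broken by any measurable rule. In what follows, $\hat\alpha$ is the output of Step 2 in any round, or the limit of these outputs. The oracle estimator $\hat\alpha^{or}$ minimizes $L$ over the true model.

## 3. Asymptotic Properties

Label the covariates so that $\alpha_k$ is nonconstant for $1\le k\le\nu$, a nonzero constant for $\nu<k\le s$, and zero for $k>s$. The subscripts $(v)$ and $(c)$ select the coordinates $0,\dots,\nu$ and $\nu+1,\dots,s$, respectively.

For least squares, put $m_i(t)=t$ and $w_i=1$. For quantile regression, let $f_i$ be the density of $e_i$ given $(X_i,U_i)$, and put $m_i(t)=\int_0^tf_i$ and $w_i=f_i(0)$. In both cases, let $\sigma_i^2=E\{\psi(e_i)^2\mid X_i,U_i\}$. We use the following assumptions.

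**A1.** $\alpha_0,\dots,\alpha_\nu\in\mathcal H_r$ with $3/2<r\le\hbar+1$, and $k_n\sim n^{1/(2r+1)}$.

**A2.** $X_1$ is bounded, and the eigenvalues of $E(X_1X_1^T\mid U_1)$ are bounded away from zero.

**A3.** $U_1$ has a density lying between two positive constants on $[0,1]$.

**A4.** $(nk_n)^{1/2}\lambda_{j,n}\to0$ and $nk_n^{-3/2}\lambda_{j,n}\to\infty$ for $j=1,2$.

**A5.** Either (i) the covariance matrix of $\bar{\boldsymbol\pi}(U_1)$ has bounded condition number, or (ii) $\bar{\boldsymbol\pi}=(B_2,\dots,B_q)^T$ and $E(\sigma_1^2\mid U_1)$ is bounded.

Two further conditions are used only to remove a bias from the normal limit.

**A6.** Each entry of
$$h(u)=E(w_1X_{(v)1}X_{(v)1}^T\mid U_1=u)^{-1}E(w_1X_{(v)1}X_{(c)1}^T\mid U_1=u)$$
is at $L_2$ distance $o(k_n^{-1/2})$ from $\mathcal F_n$.

**A7.** For some $\kappa>1/(2r)$, $|f_i(t)-f_i(0)|\le C|t|^\kappa$ on a fixed neighborhood of zero.

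Let $X_i^*$ be the residuals from the least squares regression of $X_{(c)i}$ on $X_{(v)i}\otimes\mathbf B(U_i)$ with weights $w_i$. The normalizing matrices of TWZS are

$$K_n=\sum_iw_iX_i^*X_i^{*T},\qquad \Lambda_n=\sum_i\sigma_i^2X_i^*X_i^{*T}.$$

With $\hat t_i=X_i^T\{\hat\alpha(U_i)-\alpha(U_i)\}$, define $b_n=b_{1n}+b_{2n}$ by

$$b_{1n}=\sum_iw_iX_i^*X_{(v)i}^T\alpha_{(v)}(U_i),\qquad b_{2n}=\sum_iX_i^*\{w_i\hat t_i-m_i(\hat t_i)\}.$$

For least squares, $b_{2n}=0$.

**Theorem 1.** *Consider least squares regression under* A1–A5, *with $E(e_i\mid X_i,U_i)=0$ and $E|e_i|^{2+\delta}<\infty$ for some $\delta>0$.*

(a) *With probability tending to one, $\hat\alpha_k$ is nonconstant for $1\le k\le\nu$, a nonzero constant for $\nu<k\le s$, and zero for $k>s$.*

(b) *For $k=0,\dots,\nu$, $\;n^{-1}\sum_i\{\hat\alpha_k(U_i)-\alpha_k(U_i)\}^2=O_p(n^{-2r/(2r+1)})$.*

(c) *We have $\hat\alpha_{(c)}-\hat\alpha^{or}_{(c)}=o_p(n^{-1/2})$. If $n\Lambda_n^{-1}=O_p(1)$, as is the case when $\sigma_i^2$ is bounded away from zero, then*

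$$\Lambda_n^{-1/2}\{K_n(\hat\alpha_{(c)}-\alpha_{(c)})-b_n\}\xrightarrow{d}\mathcal N(0,I_{s-\nu}). \tag{3.1}$$

*If* A6 *holds as well, then $b_n=o_p(n^{1/2})$ and*

$$\Lambda_n^{-1/2}K_n(\hat\alpha_{(c)}-\alpha_{(c)})\xrightarrow{d}\mathcal N(0,I_{s-\nu}). \tag{3.2}$$

**Theorem 2.** *Consider quantile regression under* A1–A5, *with $P(e_i<0\mid X_i,U_i)=\tau$. Suppose that $f_i\le C$ everywhere, and that $f_i$ is continuous with $f_i\ge c$ on a fixed neighborhood of zero. Then conclusions* (a) *and* (b) *of Theorem* 1 *hold, together with the following.*

(c) *We have $\hat\alpha_{(c)}-\hat\alpha^{or}_{(c)}=o_p(n^{-1/2})$ and* (3.1). *If* A6 *and* A7 *hold as well, then $b_n=o_p(n^{1/2})$ and* (3.2) *holds.*

Parts (a), (b), and (3.2) contain all the conclusions stated by TWZS. The threshold $r>3/2$, the number of knots, A4, and the moment and density conditions at the start of each theorem are theirs. As in their theorems, the tuning parameters are deterministic.

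**Remark 1.** Assumptions A1–A5 add three requirements to the printed ones. Example 1 shows that none can simply be deleted.

1. TWZS do not state $r\le\hbar+1$, but they use (S3), which needs it.
2. They require only that $n^{-1}\sum_iX_iX_i^T$ be well conditioned, which does not identify $\alpha$. Their boundedness condition, read as $\max_i|X_i|=O_p(1)$, is equivalent to ours for an i.i.d. sample.
3. They leave $\bar{\boldsymbol\pi}$ unspecified, but their Lemma A.1 treats the basis as well conditioned. Condition A5(i) is this property modulo constants, and holds for any orthonormal basis of the splines with integral zero. We include A5(ii) because it is the most obvious choice of basis. Its variance bound is automatic for quantile regression.

**Remark 2.** TWZS assert (3.2) without A6, A7, or a nondegeneracy condition. The last is needed for least squares, since $e_i\equiv0$ gives $\Lambda_n=0$. Examples 2 and 3 show that (3.2) can fail without A6 or A7. Both conditions are of a familiar kind. By (S3), A6 holds if $h$ is Hölder of any order above $1/2$; compare condition (c7) of Lian (2010). Condition A7 is weaker than the bounded derivative assumed by Wang, Zhu, and Zhou (2009).

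## 4. Counterexamples

We start from a model that satisfies all our assumptions. Take $p=1$, $\alpha_0(u)=u^2$, $\alpha_1=1$, $\hbar=1$, $r=2$, and $\tau=1/2$, with knots, tuning parameters, and basis as in A1, A4, and A5. Let $U$, $\zeta$, and $e$ be independent and uniform on $[0,1]$, $\{-1,1\}$, and $[-1/2,1/2]$, respectively, and put $X^{(1)}=\zeta$.

Each modification below satisfies the printed assumptions of TWZS. The claims are verified in Section A.4.

**Example 1.** (i) If the number of knots is chosen for some $r>2$, then (b) fails. (ii) If $X^{(1)}=U$, then $(\alpha_0,\alpha_1)=(u^2,1)$ and $(u^2+u,0)$ generate the same data, so (a) cannot hold for both. (iii) If one component of $\bar{\boldsymbol\pi}$ is multiplied by a sufficiently small $\eta_n>0$, then (a) fails for least squares.

**Example 2.** Let $X^{(1)}=h(U)+\zeta$, where $h(u)=\sum_{j\ge1}j^{-2}\cos(2\pi2^ju)$. Then A1–A5 and A7 hold. For either loss, the left side of (3.2) tends to $+\infty$ in probability along $n=2^{5j}$, $k_n=2^j-1$.

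**Example 3.** Fix $0<\kappa<1/4$. Given $(\zeta,U)$, let $e$ have a bounded density with median zero that equals $1+\zeta\,\mathrm{sign}(t)|t|^\kappa$ for $|t|\le1/4$. Then A1–A6 hold for median regression, but the left side of (3.2) tends to $-\infty$ in probability. Thus the threshold $1/(2r)$ in A7 cannot be lowered at $r=2$.

By part (c), the oracle estimator fails in the same way in Examples 2 and 3. The failure is therefore not caused by selection.

## Appendix

### A.1. Three lemmas

By A1 and A4, $q^{-r}\sim(q/n)^{1/2}$, and we can fix a sequence $\epsilon_n\to0$ such that

$$q^2n^{-1/2}\log n=o(\epsilon_n^2),\qquad (nq)^{1/2}\max(\lambda_{1,n},\lambda_{2,n})=o(\epsilon_n). \tag{A.1}$$

Choose $\alpha_k^0\in\mathcal F_n$ approximating $\alpha_k$ as in (S3), with $\alpha_k^0=\alpha_k$ for $k>\nu$. Parametrize $a$ by $\theta=(\theta_0^T,\dots,\theta_p^T)^T$, and set

$$a_k=\alpha_k^0+(q/n)^{1/2}\mathbf B^T\theta_k,\qquad z_i=(q/n)^{1/2}X_i\otimes\mathbf B(U_i),\qquad D_i=X_i^T(\alpha^0-\alpha)(U_i).$$

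Accents carry over from $a$ to $\theta$. The loss becomes $L(\theta)=\sum_ig\{e_i-t_i(\theta)\}$, where $t_i(\theta)=z_i^T\theta+D_i$ and $|z_i|+|D_i|\le C(q/n)^{1/2}$.

Fix $0<w_-\le1\le w_+$ such that, in the quantile case, $w_-\le f_i\le w_+$ near zero. Call a matrix *admissible* if it equals $\sum_i\omega_iz_iz_i^T$ with all $\omega_i\in[w_-,w_+]$. Its rows and columns are indexed by pairs $(k,j)$, where $k$ labels a covariate and $j$ a B-spline.

**Lemma A.1.** There are constants $0<c_0<C_0$ and $0<\varrho<1$ such that the following hold with probability tending to one.

(i) Every admissible matrix has all its eigenvalues in $[c_0,C_0]$.

(ii) If $H$ is an admissible matrix or a principal submatrix of one, then $|(H^{-1})_{kj,k'j'}|\le C\varrho^{|j-j'|}$.

(iii) $\max_i|X_i^*|\le C$.

**Proof.** By A2, A3, and (S2), the eigenvalues of $E\sum_iz_iz_i^T$ lie between two positive constants. The expected squared Frobenius distance of $\sum_iz_iz_i^T$ from its mean is at most $nE|z_1|^4\le Cq^2/n\to0$. This gives (i).

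For (ii), write $H^{-1}=C_0^{-1}\sum_{l\ge0}(I-H/C_0)^l$. The $l$th power has norm at most $(1-c_0/C_0)^l$, and by (S1) its entries vanish when $|j-j'|>l\hbar$.

For (iii), Chebyshev's inequality and a union bound give $\max_j\sum_iB_j(U_i)\le Cn/q$ outside an event of probability $O(q^2/n)$. The entries of $\sum_iw_iz_{(v)i}X_{(c)i}^T$ are then $O\{(n/q)^{1/2}\}$. By (ii), so are the coefficients in the weighted regression of $X_{(c)i}$ on $z_{(v)i}$. The absolute entries of $z_i$ sum to $O\{(q/n)^{1/2}\}$, so the fitted values are bounded. ∎

Fix $M>0$, and put $R=Mq^{1/2}$ and $\mathcal B=\{\theta:|\theta|\le R\}$. From now on $n$ is large, and $c$ and $C$ may depend on $M$, whereas $c_0$, $C_0$, and $\varrho$ do not. On $\mathcal B$,

$$\max_k\|a_k-\alpha_k\|_\infty+\max_i|t_i(\theta)|\le Cqn^{-1/2}\to0. \tag{A.2}$$

We compare $L$ with the continuously differentiable function

$$Q(\theta)=\sum_i\int_0^{t_i(\theta)}\{m_i(y)-\psi(e_i)\}\,dy,\qquad \nabla Q(\theta)=\sum_iz_i[m_i\{t_i(\theta)\}-\psi(e_i)].$$

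The difference quotients of $m_i$ near zero lie in $[w_-,w_+]$. Hence, for $\theta,\theta'\in\mathcal B$,

$$\nabla Q(\theta)-\nabla Q(\theta')=H(\theta-\theta')\quad\text{for some admissible }H. \tag{A.3}$$

**Lemma A.2.** With probability tending to one, $L-Q$ is $\epsilon_n$-Lipschitz on $\mathcal B$.

**Proof.** Let $\xi_i(y)=\psi(e_i)-\psi(e_i-y)-m_i(y)$. Up to an additive constant, $L-Q=\sum_i\int_0^{t_i(\theta)}\xi_i(y)\,dy$. By integration along segments, it suffices to show that

$$\sup_{\theta\in\mathcal B}\Big|\sum_iz_i\xi_i\{t_i(\theta)\}\Big|\le\epsilon_n. \tag{A.4}$$

For least squares, $\xi_i=0$. For quantile regression, condition on a design satisfying Lemma A.1. The variables $\xi_i(y)=I(e_i<y)-I(e_i<0)-m_i(y)$ are independent, centered, and bounded by one, with variance at most $C|y|$.

Take a $1/2$-net of the unit sphere and an $n^{-1}$-net of $\mathcal B$, forming at most $\exp(Cq\log n)$ pairs $(v,\theta')$. For each pair, set

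$$y_i=t_i(\theta')+n^{-1}\mathrm{sign}(v^Tz_i),\qquad Z(v,\theta')=\sum_iv^Tz_i\,\xi_i(y_i).$$

By (A.2) and $\sum_i(v^Tz_i)^2\le C_0$, the summands and their total variance are both bounded by $\beta=Cqn^{-1/2}$. Bernstein's inequality gives $P(Z>x)\le\exp\{-x^2/(2\beta+2\beta x/3)\}$. By (A.1) and a union bound, all the $Z(v,\theta')$ are at most $\epsilon_n/4$ with probability tending to one.

Now let $|\theta-\theta'|\le n^{-1}$, so that $|t_i(\theta)-t_i(\theta')|\le n^{-1}$. Since $\xi_i+m_i$ is nondecreasing and $m_i$ is $C$-Lipschitz, the choice of sign in $y_i$ yields

$$\sum_iv^Tz_i\,\xi_i\{t_i(\theta)\}\le Z(v,\theta')+\frac Cn\sum_i|v^Tz_i|\le\frac{\epsilon_n}4+Cn^{-1/2}\le\frac{\epsilon_n}2.$$

The norm of a vector is at most twice its largest inner product with a point of the $1/2$-net. This proves (A.4). ∎

We have $E|\sum_iz_i\psi(e_i)|^2\le Cq$. Under Lemma A.1(i), we also have $|\sum_iz_im_i(D_i)|^2\le C\sum_iD_i^2\le Cq$. Thus $|\nabla Q(0)|=O_p(q^{1/2})$.

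Let $E_n$ be the event that the conclusions of Lemmas A.1 and A.2 hold and $|\nabla Q(0)|\le c_0R/4$. Then $\liminf_nP(E_n)\to1$ as $M\to\infty$. It therefore suffices to argue on $E_n$ for each fixed $M$.

**Lemma A.3.** Let $S\subset T$ be linear subspaces of $\mathbb R^{(p+1)q}$, and let $P_1$ and $P_2$ be convex functions on $T$. Suppose that $P_1$ is $\epsilon_n$-Lipschitz. Suppose that $P_2$, which may take the value $+\infty$, vanishes on $S$ and satisfies $P_2(\theta)\ge2C_0R\,\mathrm{dist}(\theta,S)$. Then, on $E_n$, every minimizer $\hat\theta$ of $F=L+P_1+P_2$ over $T$ satisfies

$$\hat\theta\in\mathcal B,\qquad \hat\theta\in S,\qquad |v^T\nabla Q(\hat\theta)|\le2\epsilon_n|v|\ \text{ for all }v\in S. \tag{A.5}$$

**Proof.** On $\mathcal B\cap T$, the function $L+P_1$ differs from $Q$ by a $2\epsilon_n$-Lipschitz function. For $\theta\in T$ with $|\theta|=R$, (A.3) therefore gives

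$$F(\theta)-F(0)\ge c_0R^2/2-c_0R^2/4-2\epsilon_nR>0.$$

By convexity, $|\hat\theta|<R$.

The Lipschitz constant of $L+P_1$ on $\mathcal B\cap T$ is at most $c_0R/4+C_0R+2\epsilon_n<2C_0R$. If $\hat\theta\notin S$, its orthogonal projection on $S$ would lie in $\mathcal B$ and have a smaller value of $F$. Hence $\hat\theta\in S$.

Finally, for $v\in S$ and $x\downarrow0$,

$$0\le F(\hat\theta\pm xv)-F(\hat\theta)\le\pm x\,v^T\nabla Q(\hat\theta)+2\epsilon_nx|v|+o(x).$$

Dividing by $x$ gives the last assertion. ∎

### A.2. The proof of Theorems 1 and 2 in four steps

Let $\mathbf 1=(1,\dots,1)^T\in\mathbb R^q$, and define

$$S_1=\{\theta:\theta_k\in\mathbb R\mathbf 1\text{ for }k>\nu\},\qquad S_2=\{\theta\in S_1:\theta_k=0\text{ for }k>s\}.$$

Thus $S_2$ is the true model. On $S_1$ we have $|a_k-\alpha_k|=n^{-1/2}|\theta_k|$ for $k>\nu$.

**(I) Proof of (a): selection.** By (A.2), no point of $\mathcal B$ makes a varying coefficient constant or a nonzero coefficient zero. We now apply Lemma A.3 to each minimization in turn.

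*The pilot.* Take $S=T=\mathbb R^{(p+1)q}$ and $P_1=P_2=0$. This gives $\tilde\theta\in\mathcal B$.

*Step* 1. We claim that, for all $\theta$ and $\theta'$,

$$\frac{N(a_k-a_k')}{N(\tilde a_k)}\le C\Big(\frac qn\Big)^{1/2}|\theta_k-\theta_k'|\quad(1\le k\le\nu),\qquad \frac{N(a_k)}{N(\tilde a_k)}\ge\frac cq\,\mathrm{dist}(\theta_k,\mathbb R\mathbf 1)\quad(k>\nu). \tag{A.6}$$

We check this here under A5(i), and in Section A.3 under A5(ii). For a spline $f$, let $\mathrm{sd}(f)$ be the standard deviation of $f(U_1)$. Comparison of the $\ell_1$ and $\ell_2$ norms of the coefficients gives

$$N(f)/N(f')\le Cq^{1/2}\,\mathrm{sd}(f)/\mathrm{sd}(f')$$

for splines $f$ and $f'$ with $f'$ nonconstant. By (S2) and A3,

$$\mathrm{sd}\{(q/n)^{1/2}\mathbf B^Tx\}\sim n^{-1/2}\,\mathrm{dist}(x,\mathbb R\mathbf 1).$$

The first half of (A.6) follows because $\mathrm{sd}(\tilde a_k)\ge c$ for $1\le k\le\nu$, by (A.2). The second follows on taking $f=\tilde a_k$ and $f'=a_k$, because $\alpha_k^0$ is constant and $|\tilde\theta_k|\le Mq^{1/2}$.

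Let $P_1$ and $P_2$ be the parts of the penalty in (2.1) with $k\le\nu$ and $k>\nu$. By (A.6), $P_1$ has Lipschitz constant at most $C(nq)^{1/2}\lambda_{1,n}\le\epsilon_n$. Also, $P_2$ vanishes on $S_1$, and by A4,

$$P_2(\theta)\ge cn\lambda_{1,n}q^{-1}\,\mathrm{dist}(\theta,S_1)\ge2C_0R\,\mathrm{dist}(\theta,S_1).$$

Lemma A.3 gives $\check\theta\in\mathcal B\cap S_1$, so the selected model is $S_1$.

*Step* 2. Take $T=S_1$ and $S=S_2$, and split the penalty in (2.2) into the parts $P_1$ and $P_2$ with $k\le s$ and $k>s$. For $\nu<k\le s$ we have $|\check a_k|\ge c$, so $P_1$ has Lipschitz constant at most $Cn^{1/2}\lambda_{2,n}\le\epsilon_n$. By A4,

$$P_2(\theta)=n\lambda_{2,n}\sum_{k>s}\frac{|\theta_k|}{|\check\theta_k|}\ge\frac{n\lambda_{2,n}}R\,\mathrm{dist}(\theta,S_2)\ge2C_0R\,\mathrm{dist}(\theta,S_2).$$

Hence $\hat\theta$ satisfies (A.5) with $S=S_2$, and the true model is selected.

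*Later rounds.* The same three applications work with $S=T=S_2$ and $P_2=0$, on the same event and with the same constants. The conditions in (A.5) are closed, so they also pass to limits. Thus every version of $\hat\theta$ satisfies (A.5) with $S=S_2$. This proves (a).

**(II) Proof of (b) and of oracle equivalence.** The matrix $(q/n)\sum_i\mathbf B(U_i)\mathbf B(U_i)^T$ is the intercept block of $\sum_iz_iz_i^T$. Therefore

$$\frac1n\sum_i\{\hat\alpha_k(U_i)-\alpha_k(U_i)\}^2\le\frac{2C_0R^2}n+Cq^{-2r}\le\frac{Cq}n,$$

which is (b).

By Lemma A.3, $\hat\theta^{or}$ also satisfies (A.5) with $S=S_2$. Taking $v=\hat\theta-\hat\theta^{or}$ and using (A.3), we get $c_0|v|^2\le4\epsilon_n|v|$. Hence $n^{1/2}|\hat\alpha_{(c)}-\hat\alpha_{(c)}^{or}|\le4\epsilon_n/c_0\to0$.

**(III) Proof of (3.1): the normal limit.** Let $x=(x_{\nu+1},\dots,x_s)^T$ be a unit vector. By the definition of the residuals, $x^TX_i^*=n^{1/2}z_i^Tv$ for some $v\in S_2$ with $v_k=q^{-1/2}x_k\mathbf 1$ for $\nu<k\le s$. In particular $|v|\ge1$, and Lemma A.1 gives

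$$c_0\le c_0|v|^2\le n^{-1}\sum_i(x^TX_i^*)^2\le C.$$

The lower bound shows that $n\Lambda_n^{-1}=O_p(1)$ whenever $\sigma_i^2\ge c$. This includes quantile regression, where $\sigma_i^2=\tau(1-\tau)$. The upper bound shows that $|v|\le C$, so (A.5) yields

$$\sum_iX_i^*m_i(\hat t_i)=\sum_iX_i^*\psi(e_i)+o_p(n^{1/2}).$$

The residuals $X_i^*$ are orthogonal, with weights $w_i$, to $X_{(v)i}^T\hat\alpha_{(v)}(U_i)$. Hence $\sum_iw_iX_i^*\hat t_i=K_n(\hat\alpha_{(c)}-\alpha_{(c)})-b_{1n}$, and so

$$K_n(\hat\alpha_{(c)}-\alpha_{(c)})-b_n=\sum_iX_i^*\psi(e_i)+o_p(n^{1/2}).$$

Given the design, the summands on the right are independent and centered, with total covariance $\Lambda_n$. By Lemma A.1(iii), their Lyapunov ratio is at most

$$O_p(n^{-1-\delta/2})\sum_iE\{|\psi(e_i)|^{2+\delta}\mid X_i,U_i\}=O_p(n^{-\delta/2}),$$

where any $\delta>0$ serves for quantile regression. Lyapunov's theorem, applied conditionally, proves (3.1).

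**(IV) Proof of (3.2): the bias.** We treat $b_{1n}$ one coordinate at a time, so we may take $X_{(c)i}$ to be scalar. Give $\mathbb R^n$ the inner product $\langle x,y\rangle=\sum_iw_ix_iy_i$, with norm $\|\cdot\|_w$. Let $\Pi$ be the orthogonal projection on the column space of the regressors $z_{(v)i}$. Then $b_{1n}=-\langle X^*,D\rangle$ and $\|D\|_w\le Cq^{1/2}$.

Let $h_n$ be the spline approximation to $h$ given by A6, and put

$$\zeta_i=X_{(c)i}-h(U_i)^TX_{(v)i},\qquad \Delta_i=(h-h_n)(U_i)^TX_{(v)i}.$$

Then $X^*=(I-\Pi)(\zeta+\Delta)$ and $\|\Delta\|_w=o_p\{(n/q)^{1/2}\}$. The $\zeta_i$ are bounded by A2, and $E(w_i\zeta_iX_{(v)i}\mid U_i)=0$. Taking second moments gives $\langle\zeta,D\rangle=O_p(q^{1/2})$ and, with Lemma A.1(i),

$$\|\Pi\zeta\|_w\le C\Big|\sum_iw_i\zeta_iz_{(v)i}\Big|=O_p(q^{1/2}).$$

It follows that

$$|b_{1n}|\le|\langle\zeta,D\rangle|+(\|\Pi\zeta\|_w+\|\Delta\|_w)\|D\|_w=O_p(q)+o_p(n^{1/2})=o_p(n^{1/2}).$$

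For $b_{2n}$ in the quantile case, we may assume $\kappa\le1$ in A7. Since $\sum_i\hat t_i^2\le Cq$, Jensen's inequality gives

$$|b_{2n}|\le C\sum_i|\hat t_i|^{1+\kappa}\le Cn(q/n)^{(1+\kappa)/2}\le Cn^{1/2}q^{1/2-r\kappa}=o(n^{1/2}).$$

Now (3.2) follows from (3.1). ∎

### A.3. The basis in A5(ii)

The basis entered the proof only through (A.6). Under A5(ii), $N(\mathbf B^Tx)=\sum_j|x_j-x_1|$.

By (S1), $N(\mathbf B^Tx)\ge cq\|\mathbf B^Tx-x_1\|_1$. Hence (A.2) gives $N(\tilde a_k)\ge cq$ for $1\le k\le\nu$. Together with $N(\mathbf B^Tx)\le2q|x|$, this proves the first half of (A.6).

The second half is needed only in the first round. For $k>\nu$,

$$\frac{N(a_k)}{N(\tilde a_k)}\ge\frac{\mathrm{dist}(\theta_k,\mathbb R\mathbf 1)}{q^{1/2}|\tilde\theta_k|+q|\tilde\theta_{k1}|},$$

so it suffices to bound $|\tilde\theta_{k1}|$ by a constant. By (S1) and A5(ii), each coordinate of $\nabla Q(0)$ satisfies

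$$E|\nabla_{lj}Q(0)|\le Cq\,EB_j(U_1)+C[q\,E\{B_j(U_1)^2\sigma_1^2\}]^{1/2}\le C.$$

By Markov's inequality, we may therefore add the requirement $\sum_{l,j}\varrho^j|\nabla_{lj}Q(0)|\le M$ to $E_n$. The first pilot satisfies $|\nabla Q(\tilde\theta)|\le2\epsilon_n$ by (A.5). Now (A.3) and Lemma A.1(ii) give

$$|\tilde\theta_{k1}|\le C\sum_{l,j}\varrho^j\{|\nabla_{lj}Q(0)|+2\epsilon_n\}\le C.\qquad∎$$

### A.4. Verification of the examples

Here $w_i=1$, and $\Pi$ projects on the splines evaluated at $U_1,\dots,U_n$. Put $J=k_n+1$, let $t$ be the fractional part of $Ju$, and define

$$\phi(u)=J^{-2}\Big(t^2-t+\frac16\Big)=\frac1{\pi^2J^2}\sum_{l\ge1}\frac{\cos(2\pi lJu)}{l^2}.$$

Then $\alpha_0-\phi\in\mathcal F_n$, the function $\phi$ is orthogonal to $\mathcal F_n$ in $L_2$, $\|\phi\|_\infty\le J^{-2}$, and $\|\phi\|_2^2=J^{-4}/180$. Identify $\phi$ with the vector of its values at the $U_i$. Second moments and Lemma A.1(i), whose proof does not use $r\le\hbar+1$, give

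$$\|\phi\|_w^2=nJ^{-4}\{1/180+o_p(1)\},\qquad \|\Pi\phi\|_w=O_p(J^{-3/2}). \tag{A.7}$$

*Example* 1. For (i), the average in (b) with $k=0$ is at least $n^{-1}\|(I-\Pi)\phi\|_w^2$. By (A.7), this has order $J^{-4}$, whereas (b) asserts $O_p(J^{-2r})$. Part (ii) is immediate.

For (iii), rescale the first component of $\bar{\boldsymbol\pi}$, and let $\tilde\gamma$ be its coefficient in $\tilde a_1$ before rescaling. Then $N(\tilde a_1)\ge|\tilde\gamma|/\eta_n$. If $\check a_1$ is constant, then $\check a$ is the oracle fit. Let $d$ be the derivative of $L$ at that fit with respect to the coefficient of the second component of $\bar{\boldsymbol\pi}$ in $a_1$. Optimality in (2.1) forces $|d\tilde\gamma|\le n\lambda_{1,n}\eta_n$.

For a design of full rank, $d$ and $\tilde\gamma$ are nonzero linear functionals of $(Y_1,\dots,Y_n)$ that do not involve $\eta_n$. They are thus nonzero almost surely. For sufficiently small $\eta_n$, the probability of the last inequality tends to zero. When it fails, the full model is retained in every round.

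*Example* 2. Near zero $m_i(t)=t$, so $b_{2n}=0$ with probability tending to one. By (A.7),

$$b_{1n}=\langle X^{(1)},\phi\rangle-\langle X^{(1)},\Pi\phi\rangle=n\int_0^1h\phi+o_p(n^{1/2}).$$

For $J=2^j$, the two cosine series give $\int h\phi\ge(2\pi^2j^2J^2)^{-1}$. With $n=J^5$, we obtain

$$n^{-1/2}b_{1n}\ge\frac{2^{j/2}}{2\pi^2j^2}-o_p(1)\to\infty.$$

Since $\Lambda_n$ has order $n$, the claim follows from (3.1).

*Example* 3. Here $h=0$, so $b_{1n}=o_p(n^{1/2})$. Also $m_i(t)=t+\zeta_i|t|^{1+\kappa}/(1+\kappa)$ near zero, and

$$\max_i|X_i^*-\zeta_i|\le C\max_i|z_i|\,\Big|\sum_l\zeta_lz_{(v)l}\Big|=O_p(qn^{-1/2})=o_p(1).$$

Hence $-b_{2n}\ge c\sum_i|\hat t_i|^{1+\kappa}$ with probability tending to one.

Choose $\alpha_0^0=\alpha_0-\phi$, so that $\hat t_i=z_i^T\hat\theta-\phi(U_i)$. The vector $\sum_iz_i\phi(U_i)$ is centered and has norm $O_p(J^{-3/2})$, while $|\hat\theta|=O_p(J^{1/2})$. By (A.7), with probability tending to one,

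$$J^{-2}\sum_i|\hat t_i|\ge-\sum_i\hat t_i\phi(U_i)=\|\phi\|_w^2+O_p(J^{-1})\ge cnJ^{-4}.$$

Jensen's inequality and $n\sim J^5$ now give

$$-n^{-1/2}b_{2n}\ge cn^{1/2}J^{-2(1+\kappa)}\ge cJ^{1/2-2\kappa}\to\infty.$$

The claim again follows from (3.1). ∎
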